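# Activation-Preconditioned Zeroth-Order Training Finds the Minimal Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The zeroth-order optimizer PAMS takes its perturbation covariance from a damped inverse power of each layer's activation second moment. It then trains the weights that produce those activations. We ask what this feedback does to the learned representation. In two-layer linear networks it penalizes a concave function of the activation spectrum, exactly and at every smoothing radius. We study this penalty on many noiseless Gaussian regression tasks that share $s$ features. Although it is nonconvex, it creates no spurious local minimum once each task has $(1+\bar\delta_\alpha)s+4$ examples and the damping and smoothing radius are small. Here $\alpha$ is the preconditioning exponent and $\bar\delta_\alpha\le1-\alpha$. In a wide network, from almost every initialization, PAMS then drives all but exactly $s$ activation eigenvalues to zero and recovers the tasks up to the smoothing error. It needs no knowledge of $s$, no weight decay and no small initialization. At $\alpha=1$ it uses $s+4$ examples per task, within four of the counting limit. For every $\alpha<1$, spurious minima can persist at a constant factor above that limit.

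**Index Terms:** Zeroth-Order Optimization, Implicit Regularization, Representation Learning

## I. Introduction

Zeroth-order (ZO) methods train a network by comparing its loss at randomly perturbed weights. MeZO [2] uses isotropic perturbations. Ragu Chanthar, Srivastava and Lee [1] proposed PAMS, which gives a layer with activation second moment $\Sigma$ a perturbation covariance proportional to $(\Sigma+\rho I)^{-\alpha}$. They show that this covariance preconditions the gradient of a smoothed loss, and they bound the effect of smoothing as an error.

The anisotropy of $\Sigma$ appears in [1] as a property of the network for the optimizer to exploit. But $\Sigma$ is itself being trained. This raises a question: *what does an optimizer that reads its geometry from the activation spectrum do to that spectrum?*

We show that it removes the directions that the data do not require. Perturbing a layer injects output noise in proportion to the activations that feed it, so the preceding layer learns to shrink them. PAMS perturbs weak directions most, and they become weaker still. Such a winner-take-all process could lock in the wrong directions. Our main result is that, in multi-task regression, it does not, even with barely enough data to identify the tasks.

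We make four contributions.

1. **An exact penalty.** The mean PAMS update is a preconditioned gradient step on the loss plus a concave function of the activation spectrum. Trace normalization sets the penalty's coefficient (Lemma IV.1).
2. **A global landscape theorem.** With $(1+\bar\delta_\alpha)s+4$ examples per task, the many-task objective has one second-order point up to symmetry. It spans exactly the shared features (Theorem V.2).
3. **Convergence of the iterates.** The stochastic, trace-normalized algorithm reaches a rank-$s$ solution from almost every initialization (Theorem V.3).
4. **The role of the exponent.** In the range $[0,1]$ used by PAMS, only $\alpha=1$ removes all spurious minima at $(1+o(1))s$ examples (Theorem VI.1).

## II. Related Work

Zhang et al. [3] proved that isotropic ZO optimization favors minimizers of small Hessian trace on convex problems. Bruno and Lim [4] study this regularization for ZO Langevin dynamics. Orvieto et al. [5] showed that isotropic weight noise gives a two-layer linear network a nuclear-norm penalty, which is essentially the case $\alpha=0$ of Lemma IV.1. For Adam, Li et al. [6] found that a gradient taken with the preconditioner frozen can integrate to a different regularizer; see also [7]. We use the same observation, for a state-dependent perturbation law.

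The matrix $(\Sigma+\rho I)^{-\alpha}$ has the form of the weight in iteratively reweighted least squares [8], [9]. Related reweighting appears in spectral multi-task learning [10] and recursive feature machines [11]. The global recovery theory of these methods concerns the nuclear norm [8], [12]. For nonconvex penalties, the guarantees we know characterize fixed points or are local [9], [11], [13].

For shared linear representations, Tripuraneni et al. [14] control all local minima when the width equals $s$, with order $s^4\log m$ examples for each of $m$ tasks, as tabulated in [15]. Boursier et al. [15] analyze the nuclear norm with scarce data, and Cai et al. [16] give sharp subspace rates when $s$ is known. Those works allow label noise and quantify $m$, which we do not. We obtain a global result for a nonconvex penalty at unknown rank and $s+O(1)$ examples per task. The factor two that we meet at $\alpha=0$ is the familiar cost of the nuclear norm for very rectangular matrices [17].

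## III. Preliminaries

### A. Problem Setup and Notation

There are $m$ tasks with $N$ examples each. Task $j$ has inputs $X_j\in\mathbb R^{n\times N}$ and labels $y_j=X_j^\top\theta_j$. A network $w=(U,V)$ of width $k\ge n$ has a shared layer $U\in\mathbb R^{k\times n}$ and an output layer $V\in\mathbb R^{m\times k}$, whose rows $v_j^\top$ are the task heads. Its training loss and recovery error are

$$
\mathcal L(w)=\frac1{2mN}\sum_j\|X_j^\top U^\top v_j-y_j\|^2,\qquad
\hat{\mathcal E}(w)=\frac1m\sum_j\|U^\top v_j-\theta_j\|^2 .
$$

When $N<n$, networks with zero loss can have arbitrarily large error. The two layers have activation second moments $\Sigma_1=\frac1{mN}\sum_jX_jX_j^\top$ and $\Sigma_2=U\Sigma_1U^\top$. Scalar functions act on symmetric matrices through their eigenvalues.

### B. The PAMS Update

For $\alpha\in[0,1]$ and $\rho>0$, put

$$
p(\lambda)=(1+\lambda/\rho)^{-\alpha},\qquad \psi(\lambda)=\int_0^\lambda p(x)\,dx .
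$$

The trace-normalized preconditioners are

$$
\bar P_1=\frac{n\,p(\Sigma_1)}{\operatorname{tr}p(\Sigma_1)},\qquad
\bar P_2=c(w)\,p(\Sigma_2),\qquad c(w)=\frac k{k-\tau(w)},
$$

where $\tau(w)=\operatorname{tr}(I-p(\Sigma_2))\in[0,n]$. Each step draws $\Delta=(Z_1\bar P_1^{1/2},Z_2\bar P_2^{1/2})$ with fresh standard Gaussian matrices $Z_1,Z_2$, and sets

$$
w_{t+1}=w_t-\eta_t\hat g_t,\qquad
\hat g_t=\frac{\mathcal L(w_t+\varepsilon\Delta)-\mathcal L(w_t-\varepsilon\Delta)}{2\varepsilon}\,\Delta .
$$

This is Algorithm 1 of [1] with full batches, full retained rank, no averaging of the spectrum and a step-size schedule. If $\rho=1$, exact tracking of any retained rank $r\ge n$ gives the same update, however wide the layer is. The case $\alpha=0$ is MeZO.

### C. Second-Order Points

A *second-order point* has zero gradient and positive semidefinite Hessian. Our objectives are invariant under $(U,V)\mapsto(OU,VO^\top)$ for orthogonal $O$. An orbit of minimizers is *nondegenerate* if the Hessian is positive definite transversally to it.

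*Padding* a network means adding hidden units with zero weights. Every network of width at least $n+m$ is a rotation of a padded network of width $n+m$.

## IV. The Activation-Spectrum Penalty

### A. The Mean Update

Let $\mu_j=\varepsilon^2\operatorname{tr}(X_j^\top\bar P_1X_j)$. For a constant $c$, define

$$
\Phi_c(w)=\mathcal L(w)+\frac1{2mN}\sum_j\mu_j\|v_j\|^2+\frac{c\,\varepsilon^2}2\operatorname{tr}\psi(\Sigma_2).
$$

Write $\mathbf C(w)$ for the covariance operator $(G_1,G_2)\mapsto(G_1\bar P_1,G_2\bar P_2)$.

**Lemma IV.1 (Exact penalty).** For every data set and every $\varepsilon>0$,

$$
\mathbb E[\hat g_t\mid w_t=w]=\mathbf C(w)\,\nabla\Phi_c(w)\big|_{c=c(w)} .
$$

*Proof.* Gaussian integration by parts gives $\mathbb E\hat g=\mathbf C\,\nabla\mathbb E\mathcal L(w+\varepsilon\Delta)$, with the law of $\Delta$ held fixed in the derivative, as in [1]. Write $\Delta=(\Delta_1,\Delta_2)$ and let $d_j^\top$ be row $j$ of $\Delta_2$. The perturbation changes the prediction $v_j^\top Ux$ by

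$$
\varepsilon\,v_j^\top\Delta_1x+\varepsilon\,d_j^\top Ux+\varepsilon^2d_j^\top\Delta_1x .
$$

These terms are centered and uncorrelated. Their variances are $\varepsilon^2\|v_j\|^2x^\top\bar P_1x$, $\varepsilon^2x^\top U^\top\bar P_2Ux$ and a constant. Hence

$$
\mathbb E\mathcal L(w+\varepsilon\Delta)=\mathcal L(w)+\frac1{2mN}\sum_j\mu_j\|v_j\|^2+\frac{\varepsilon^2}2\operatorname{tr}(\bar P_2\Sigma_2)+\text{const}.
$$

Finally, $\operatorname{tr}(\bar P_2\,d\Sigma_2)=c(w)\,d\operatorname{tr}\psi(\Sigma_2)$. ∎

At $\alpha=1$ the penalty is $\rho\log\det(I+\Sigma_2/\rho)$. For $\alpha<1$ and $\rho\to0$ it becomes proportional to $\operatorname{tr}\Sigma_2^{1-\alpha}$. By the factorization formula of [18], the latter corresponds to a weighted Schatten penalty of exponent $(2-2\alpha)/(2-\alpha)$ on $VU$.

Preconditioning alone does not have this effect. Consider a scalar network with unit input variance, square loss $\ell(vu)$ and $c=1$. A nonzero PAMS equilibrium has $|\ell'|=\varepsilon^2p(u^2)^{1/2}$. Exact gradients with the same preconditioner and decoupled weight decay $b$ give $|\ell'|=b\,p(u^2)^{-1/2}$. The first rule shrinks weak features most, and the second shrinks strong features most.

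### B. Eliminating the Heads

The function $\Phi_c$ is a strongly convex quadratic in $V$. With $D=U^\top U$, its minimum over $V$ is $\frac{\varepsilon^2}2\hat J_c(D)$, where

$$
\hat J_c(D)=\frac1{mN\varepsilon^2}\sum_j\mu_j\,y_j^\top(X_j^\top DX_j+\mu_jI)^{-1}y_j+c\operatorname{tr}\psi(\Sigma_1^{1/2}D\Sigma_1^{1/2}).
$$

Second-order points and nondegenerate minimizers of $\Phi_c$ correspond to those of $U\mapsto\hat J_c(U^\top U)$.

To describe the many-task limit, let $X\in\mathbb R^{n\times N}$ be standard Gaussian and let $\theta$ be an independent task vector. Put $\Theta=n\,\mathbb E\theta\theta^\top$ and

$$
K=X^\top DX+\varepsilon^2\|X\|_F^2I,\qquad R=XK^{-1}X^\top,\qquad Q(D)=\mathbb ER .
$$

The limiting objective and error are

$$
J(D)=\operatorname{tr}(\Theta Q(D))+\operatorname{tr}\psi(D),\qquad
\mathcal E(D)=\mathbb E\|DR\theta-\theta\|^2 .
$$

Since $0\preceq R\preceq\varepsilon^{-2}I$, we may differentiate under the expectation.

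## V. Convergence Analysis

This section gives the statements and proof sketches. Complete proofs are in the Appendix. Define

$$
\bar\delta_\alpha=\sup_{0\le x\le y,\ y>0}\left[\frac{(x/y)^\alpha}{1+x}-\frac1{1+y}\right].
$$

Using $(x/y)^\alpha\le1-\alpha+\alpha x/y$ and $\frac x{1+x}\le\frac y{1+y}$, we get $0\le\bar\delta_\alpha\le1-\alpha$. We assume the following.

- **(A1) Shared features.** The $X_j$ are independent standard Gaussian matrices. The $\theta_j$ are i.i.d., square integrable and independent of the inputs. The matrix $\Theta$ has range $\mathcal S$ of dimension $s\ge1$ and smallest nonzero eigenvalue $\sigma^2$.
- **(A2) Sample size.** $\alpha\in(0,1]$ and $(1+\bar\delta_\alpha)s+4\le N\le n$.
- **(A3) Damping below the signal.** $13\,snN\,(2\rho/\sigma)^\alpha\le1$.

No bound on the condition number of $\Theta$ is needed.

A global argument must control $Q(D)$ at every $D$, including nearly singular ones. Random-matrix approximations of the form $Q\approx(D+\kappa I)^{-1}$ are known, with errors that depend on the spectrum [19]. The next lemma is a one-sided version that holds for all spectra and costs three samples.

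**Lemma V.1 (Uniform leverage bound).** Let $4\le N\le n$, $D=\operatorname{diag}(\lambda)\succeq0$, $\mu=nN\varepsilon^2$ and $\gamma=1-(2nN)^{-1/2}$. Let $\kappa>0$ be the unique solution of

$$
\frac\mu\kappa+\sum_{l=1}^n\frac{\lambda_l}{\lambda_l+\kappa}=N-3. \tag{1}
$$

Then $q_i:=Q(D)_{ii}\ge(\lambda_i+\kappa/\gamma)^{-1}$ for every $i$.

*Proof Sketch.* Removing one example gives a recursive inequality for a Gaussian Schur complement. Ratios of elementary symmetric polynomials satisfy the same recursion with equality, and they are at most $\kappa$. ∎

We will use that $\gamma>0.8$ and $(1-\gamma)N<0.71$.

**Theorem V.2 (No spurious minima).** Under (A1)–(A3) there are $\varepsilon_0,C_0>0$, depending only on $\alpha,\rho,\Theta,n,N$, with the following property. For $0<\varepsilon\le\varepsilon_0$ and every $k\ge n$, the second-order points of $U\mapsto J(U^\top U)$ form a single nondegenerate orbit of global minimizers. On this orbit $D=U^\top U$ has range exactly $\mathcal S$, and $\mathcal E(D)\le C_0\varepsilon^2$.

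*Proof Sketch.* Rotating $D$ shows that its top $s$ eigenvectors span $\mathcal S$. Stationarity in these directions limits how much the remaining directions can help to fit the data. If any remaining direction is active, (1) forces them to carry about $N-s$ degrees of freedom in total. Their marginal penalty then exceeds that limit. ∎

**Theorem V.3 (Convergence of PAMS).** Under (A1)–(A3) there are $\varepsilon_0,C_1>0$, with the same dependence, such that the following holds. Fix $0<\varepsilon\le\varepsilon_0$ and any $\Phi_{\max}<\infty$. Almost surely, for all sufficiently large $m$, every $k_0\ge n$ and Lebesgue-almost every network $w_0$ of width $k_0$ with $\Phi_1(w_0)\le\Phi_{\max}$, there is a width $k_1$ with this property.

Pad $w_0$ to any width $k\ge k_1$ and let $\beta>0$. Run PAMS from it with positive steps such that $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2$ is sufficiently small. Then, with probability at least $1-\beta$:

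1. the spectrum of $\Sigma_2$ converges, and its limit has exactly $s$ nonzero eigenvalues;
2. $V_tU_t$ converges to a rank-$s$ matrix that does not depend on $w_0$;
3. $\lim_t\hat{\mathcal E}(w_t)\le C_1\varepsilon^2$.

If the normalizer $c(w)$ is replaced by $1$, one may take $k_1=k_0$.

*Proof Sketch.* The landscape persists for large $m$. With $c=1$, the mean flow descends $\Phi_1$ and avoids strict saddles. In a wide layer the normalized flow follows it into a neighborhood of the minimizers. There $\Phi_{c_*}$ is a Lyapunov function for a self-consistent value $c_*$. ∎

*Smaller retained rank.* Let $\rho=1$ and $s\le r<n$. Where $\lambda_r>\lambda_{r+1}$, the proof of Lemma IV.1 gives the penalty $\sum_{i\le r}\psi(\lambda_i)+\sum_{i>r}\lambda_i$. With this penalty, every local minimizer of $J$ still has range exactly $\mathcal S$ (Appendix B). The penalty is nonsmooth at ties, and we do not prove convergence of the iterates in this case.

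## VI. Sensitivity to the Exponent

The factor $1+\bar\delta_\alpha$ cannot be replaced by $1$ when $\alpha<1$. Put $H_\alpha=\alpha^\alpha(1-\alpha)^{1-\alpha}$, with $H_0=1$. Maximizing over $x$ and substituting $z=1/(1+y)$ gives the first formula below. The second is a definition.

$$
\bar\delta_\alpha=\sup_{0<z<1-\alpha}\Big[H_\alpha\Big(\frac z{1-z}\Big)^\alpha-z\Big],\qquad
\underline\delta_\alpha=\sup_{0<z<1-\alpha}\Big[H_\alpha\Big(\frac z{1-z}\Big)^\alpha-\frac{2-\alpha}{1-\alpha}\,z\Big].
$$

Taking $z$ small shows that $\underline\delta_\alpha>0$.

**Theorem VI.1 (Spurious minima).** Fix $\alpha\in[0,1)$ and $0<\delta<\underline\delta_\alpha$. Let $s$ and $n/s$ be sufficiently large, let $N=\lfloor(1+\delta)s\rfloor$, and let $\Theta$ be $\sigma^2$ times a rank-$s$ orthogonal projection. There is $e_0=e_0(\alpha,\delta,s,n)>0$ such that, for all sufficiently small $\rho/\sigma$ and then all sufficiently small $\varepsilon$, $J$ has a local minimizer $D$ with

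$$
\operatorname{rank}D>s,\qquad \mathcal E(D)\ge e_0\,\mathbb E\|\theta\|^2 .
$$

For $\alpha=0$, every minimizer has these properties.

*Proof Sketch.* Lemma V.1 bounds $J$ below by a function of one scalar statistic of $D$. A spectrum with two nonzero levels nearly attains the bound. When $\delta<\underline\delta_\alpha$, this function has a barrier that separates such a spectrum from the rank-$s$ solutions. ∎

The two theorems bracket the ratio $N/s$ needed for large $s$. The middle columns are exponents used in the experiments of [1].

| $\alpha$ | $0$ (MeZO) | $1/4$ | $1/2$ | $1$ |
|---|---|---|---|---|
| Bad minima occur below | $2$ | $1.16$ | $1.02$ | – |
| No bad minima above | – | $1.23$ | $1.07$ | $1$ |

With $N<s$, a generic task vector cannot be identified even if $\mathcal S$ is known.

## VII. Conclusions

In two-layer linear networks, PAMS helps to create the activation anisotropy that it exploits. Its smoothing term acts as a rank penalty whose concavity is set by $\alpha$. In Gaussian multi-task regression this penalty selects the minimal representation from almost every start, and at $\alpha=1$ it does so with a nearly minimal number of examples per task.

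The results assume noiseless labels and exact activation statistics. They do not bound the required number of tasks, width or number of iterations. The exact threshold between $\underline\delta_\alpha$ and $\bar\delta_\alpha$ remains open.

## References

[1] P. K. Ragu Chanthar, S. S. Srivastava, J. Lee, "PAMS: Preconditioned activation-metric subspace for zeroth-order LLM fine-tuning," arXiv, Nov. 2026.

[2] S. Malladi et al., "Fine-tuning language models with just forward passes," NeurIPS, 2023.

[3] L. Zhang, B. Li, K. K. Thekumparampil, S. Oh, M. Muehlebach, N. He, "Zeroth-order optimization finds flat minima," arXiv:2506.05454.

[4] S. Bruno, D.-Y. Lim, "Zeroth-order Langevin dynamics for stochastic nonconvex optimization: Curvature regularization and non-asymptotic guarantees," arXiv:2611.10461.

[5] A. Orvieto, A. Raj, H. Kersting, F. Bach, "Explicit regularization in overparametrized models via noise injection," arXiv:2206.04613.

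[6] X. Li, H. Wen, K. Lyu, "Adam reduces a unique form of sharpness: Theoretical insights near the minimizer manifold," arXiv:2511.02773.

[7] K. Zhang, H. Wen, X. Li, K. Lyu, "Fine-grained analysis of Adam's implicit bias near the minimizer manifold," arXiv:2612.00236.

[8] M. Fornasier, H. Rauhut, R. Ward, "Low-rank matrix recovery via iteratively reweighted least squares minimization," SIAM J. Optim., 2011.

[9] K. Mohan, M. Fazel, "Iterative reweighted algorithms for matrix rank minimization," JMLR, 2012.

[10] A. Argyriou, C. A. Micchelli, M. Pontil, Y. Ying, "A spectral regularization framework for multi-task structure learning," NIPS, 2007.

[11] A. Radhakrishnan, M. Belkin, D. Drusvyatskiy, "Linear recursive feature machines provably recover low-rank matrices," arXiv:2401.04553.

[12] C. Kümmerle, T. Masak, D. Stöger, "Tight majorizations and convergence rates of nuclear norm minimization IRLS," arXiv:2608.23765.

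[13] C. Kümmerle, J. Sigl, "Harmonic mean iteratively reweighted least squares for low-rank matrix recovery," JMLR, 2018.

[14] N. Tripuraneni, C. Jin, M. I. Jordan, "Provable meta-learning of linear representations," arXiv:2002.11684.

[15] E. Boursier, M. Konobeev, N. Flammarion, "Trace norm regularization for multi-task learning with scarce data," COLT, 2022.

[16] T. Cai, A. Chakraborty, S. Kpotufe, "The geometry of multitask learning: Sharp rates for shared subspace estimation," arXiv:2610.40713.

[17] D. Donoho, M. Gavish, A. Montanari, "The phase transition of matrix recovery from Gaussian measurements matches the minimax MSE of matrix denoising," PNAS, 2013.

[18] F. Shang et al., "A unified scalable equivalent formulation for Schatten quasi-norms," Mathematics, 2020.

[19] M. Dereziński, F. Liang, Z. Liao, M. W. Mahoney, "Precise expressions for random projections: Low-rank approximation and randomized Newton," NeurIPS, 2020.

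[20] M. Marcus, L. Lopes, "Inequalities for symmetric functions and Hermitian matrices," Canad. J. Math., 1957.

[21] A. Deshpande, L. Rademacher, S. Vempala, G. Wang, "Matrix approximation and projective clustering via volume sampling," Theory of Computing, 2006.

[22] P.-A. Absil, R. Mahony, B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," SIAM J. Optim., 2005.

[23] J. D. Lee et al., "First-order methods almost always avoid strict saddle points," Math. Program., 2019.

## Appendix: Deferred Proofs

### A. Proof of Lemma V.1

Throughout, $\mu>0$ is held fixed, and $\lambda^{(l)}$ denotes $\lambda$ with entry $l$ set to zero.

**Step 1: symmetric polynomials.** Define $e_M(\lambda)>0$ by

$$
e^{\mu t}\prod_l(1+\lambda_lt)=\sum_{M\ge0}e_M(\lambda)\,t^M,
$$

and put $h_M=e_M/e_{M-1}$. Such ratios give the error of volume sampling [21], and the recursion (2) below goes back to Marcus and Lopes [20]. A superscript $(l)$ means evaluation at $\lambda^{(l)}$.

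The generating function gives $Me_M=\mu e_{M-1}+\sum_l\lambda_le^{(l)}_{M-1}$ and $e_M=e_M^{(l)}+\lambda_le^{(l)}_{M-1}$. Dividing the first identity by $e_{M-1}$ or by $e_M$ yields

$$
Mh_M=\mu+\sum_l\frac{\lambda_lh^{(l)}_{M-1}}{\lambda_l+h^{(l)}_{M-1}}\quad(M\ge2), \tag{2}
$$

$$
M=\frac\mu{h_M}+\sum_l\frac{\lambda_l}{\lambda_l+h_M^{(l)}}\quad(M\ge1). \tag{3}
$$

Since $h_1=\mu+\sum_l\lambda_l$, induction in (2) shows that $h_M$ is nondecreasing in every $\lambda_l$. Letting $\lambda_l\to\infty$ then gives $h_M\le h^{(l)}_{M-1}\le h_{M-1}$. By (3) with $M=N-3$,

$$
N-3\le\frac\mu{h_{N-2}}+\sum_l\frac{\lambda_l}{\lambda_l+h_{N-2}} .
$$

Comparing with (1), we get $h_{N-2}\le\kappa$.

**Step 2: Gaussian comparison.** Let $x_0,\dots,x_n$ be independent standard Gaussian vectors in $\mathbb R^M$. Put $\bar K=\mu I+\sum_{l\ge1}\lambda_lx_lx_l^\top$ and $\phi_M(\lambda)=\mathbb E[1/(x_0^\top\bar K^{-1}x_0)]$. We claim that $\phi_M\le h_{M-2}$ for $M\ge3$.

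The law of $\bar K$ is rotation invariant and $\mathbb E\|x_0\|^{-2}=1/(M-2)$. Hence $(M-2)\phi_M=\mathbb E[1/(\bar K^{-1})_{MM}]$. Write $x_l=(x_l',b_l)$ with $b_l$ scalar, and let $K'$ be the leading $(M-1)\times(M-1)$ block of $\bar K$. The Schur complement formula gives

$$
\frac1{(\bar K^{-1})_{MM}}=\mu+\sum_l\lambda_lb_l^2-\Big(\sum_l\lambda_lb_lx_l'\Big)^\top K'^{-1}\Big(\sum_l\lambda_lb_lx_l'\Big).
$$

Average over the $b_l$ and apply the Sherman–Morrison formula:

$$
(M-2)\phi_M=\mu+\sum_l\mathbb E\frac{\lambda_l\zeta_l'}{\lambda_l+\zeta_l'},\qquad
\frac1{\zeta_l'}=x_l'^\top(K'-\lambda_lx_l'x_l'^\top)^{-1}x_l' .
$$

For $M=3$, bound each summand by $\lambda_l$ to get $\phi_3\le h_1$. For $M>3$, induction gives $\mathbb E\zeta_l'=\phi_{M-1}(\lambda^{(l)})\le h^{(l)}_{M-3}$. The summands are concave and nondecreasing in $\zeta_l'$, so Jensen's inequality and (2) prove the claim.

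**Step 3: the random ridge.** Now let $x_l^\top$ be the rows of $X$, and put $\chi=\|X\|_F^2/(nN)$. The ridge term in $K$ is $\chi\mu I$. We have $R_{ii}=1/(\lambda_i+\zeta_i)$, where

$$
1/\zeta_i=x_i^\top(K-\lambda_ix_ix_i^\top)^{-1}x_i .
$$

Let $\bar\zeta_i$ be the same quantity with ridge $\mu I$. Then $\bar\zeta_i\ge\min(1,1/\chi)\,\zeta_i$, and Steps 1 and 2 give $\mathbb E\bar\zeta_i\le h^{(i)}_{N-2}\le\kappa$.

The variable $\zeta_i$ is unchanged by scaling $X$, so it is independent of $\chi$. Moreover,

$$
\mathbb E\min(1,1/\chi)\ge1-\mathbb E(\chi-1)_+\ge1-\tfrac12\sqrt{\operatorname{Var}\chi}=\gamma .
$$

Thus $\mathbb E\zeta_i\le\kappa/\gamma$, and Jensen's inequality finishes the proof. ∎

### B. Proof of Theorem V.2

Take $\varepsilon\le1$ with $\varepsilon^2\le\rho$ and $10\mu\le0.3\sigma$. Since $J$ is coercive, a global minimizer exists. Let $U$ be any second-order point, and put $D=U^\top U$ and $G=\mathbb E[R\Theta R]$. Then $\nabla J(D)=p(D)-G$, and

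$$
D(p(D)-G)=0,\qquad G\preceq p(D). \tag{4}
$$

The first relation follows from stationarity, and it implies the second if $U$ has rank $n$. Otherwise choose a unit vector $u$ with $u^\top U=0$. The curve $U+tu\xi^\top$ has Gram matrix $D+t^2\xi\xi^\top$, which gives the second relation.

**Step 1: alignment.** The map $Q$ is the gradient of $D\mapsto\mathbb E\log\det K$. This function is strictly concave, because its second derivative in a symmetric direction $\Xi\ne0$ is $-\mathbb E\|K^{-1/2}X^\top\Xi XK^{-1/2}\|_F^2<0$.

Also $Q(ODO^\top)=OQ(D)O^\top$ for orthogonal $O$. Sign changes show that $Q$ is diagonal in every orthonormal eigenbasis of $D$. Swapping two eigenvalues and using strict concavity shows that $q_i<q_j$ exactly when $\lambda_i>\lambda_j$. So $Q$ and $D$ have the same eigenspaces.

For antisymmetric $A$, the objective along $Ue^{-tA}$ is $\operatorname{tr}(\Theta e^{tA}Qe^{-tA})$ plus a constant. Its first derivative vanishes for all $A$, so $\Theta$ commutes with $Q$. Choose a common eigenbasis of $\Theta,Q,D$, and call the eigenvalues of $\Theta$ in it $\vartheta_i$. A rotation in the $(i,j)$ plane changes $J$ by $(\vartheta_i-\vartheta_j)(q_j-q_i)\sin^2t$. Hence $\vartheta_i>\vartheta_j$ implies $\lambda_i\ge\lambda_j$.

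We may therefore order the basis so that $\lambda_1\ge\dots\ge\lambda_n$ and the first $s$ vectors span $\mathcal S$.

**Step 2: a balance inequality.** Put $p_l=p(\lambda_l)$ and $g_l=G_{ll}=\sum_{i\le s}\vartheta_i\,\mathbb ER_{il}^2$. Steps 2 and 3 use only these consequences of (4):

$$
g_i\le p_i\ \text{ for } i\le s,\qquad g_j\ge p_j\ \text{ for } j>s\text{ with }\lambda_j>0. \tag{5}
$$

Since $K\succeq X^\top(D+\varepsilon^2I)X$, we have $R\succeq R(D+\varepsilon^2I)R$. For $i\le s$ this gives

$$
\sum_{j>s}(\lambda_j+\varepsilon^2)R_{ij}^2\le R_{ii}-\lambda_iR_{ii}^2 .
$$

By Lemma V.1, $q_i\le(\lambda_i+\kappa/\gamma)q_i^2\le(\lambda_i+\kappa/\gamma)\mathbb ER_{ii}^2$. So the right side has expectation at most $(\kappa/\gamma)\mathbb ER_{ii}^2$. Multiply by $\vartheta_i$, use $\vartheta_i\mathbb ER_{ii}^2\le g_i\le p_i$, and sum:

$$
\sum_{j>s}(\lambda_j+\varepsilon^2)g_j\le\frac\kappa\gamma\sum_{i\le s}p_i . \tag{6}
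$$

We also have $\sigma^2q_i^2\le p_i\le1$. Lemma V.1 therefore gives

$$
\lambda_i+\kappa\ge0.8\,\sigma\qquad(i\le s). \tag{7}
$$

**Step 3: the other eigenvalues vanish.** We claim that $g_{s+1}<p_{s+1}$. Suppose not.

*Case 1: $\kappa\le10\mu$.* By (7), $\lambda_i\ge\sigma/2$ for $i\le s$. By (A3), the right side of (6) is at most $12.5\,snN\varepsilon^2(2\rho/\sigma)^\alpha<\varepsilon^2$. The left side is at least

$$
(\lambda_{s+1}+\varepsilon^2)p_{s+1}\ge\frac{\lambda_{s+1}+\varepsilon^2}{1+\lambda_{s+1}/\rho}\ge\varepsilon^2,
$$

a contradiction.

*Case 2: $\kappa>10\mu$.* Put $Z=\sum_{i\le s}\kappa/(\lambda_i+\kappa)$. By (1),

$$
\sum_{j>s}\frac{\lambda_j}{\lambda_j+\kappa}\ge N-3.1-s+Z .
$$

Let $a=(x+\kappa)p(x)$, with $x\in[0,\lambda_s]$ chosen to minimize this expression. Then $\lambda_jg_j\ge a\lambda_j/(\lambda_j+\kappa)$ for $j>s$. So (6) gives

$$
\gamma(N-3.1-s+Z)\le Z+\sum_{i\le s}d_i,\qquad
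d_i=\frac{p(\lambda_i)}{p(x)}\,\frac\kappa{x+\kappa}-\frac\kappa{\lambda_i+\kappa}. \tag{8}
$$

We bound $d_i$ in two ways. Its first term is at most $1$, so $d_i\le\lambda_i/(\lambda_i+\kappa)\le2\lambda_i/\sigma$ by (7). If $\lambda_i>0$, then also

$$
\frac{p(\lambda_i)}{p(x)}=\Big(\frac{x+\rho}{\lambda_i+\rho}\Big)^\alpha\le\Big(\frac x{\lambda_i}\Big)^\alpha+\Big(\frac\rho{\lambda_i}\Big)^\alpha .
$$

The definition of $\bar\delta_\alpha$, applied at $(x/\kappa,\lambda_i/\kappa)$, now gives $d_i\le\bar\delta_\alpha+(\rho/\lambda_i)^\alpha$.

A weighted geometric mean shows that $\min\{2\lambda_i/\sigma,(\rho/\lambda_i)^\alpha\}\le\omega:=(2\rho/\sigma)^{\alpha/(1+\alpha)}$. Hence $d_i\le\bar\delta_\alpha+\omega$ in all cases. By (A3) and $n\ge5$,

$$
s\omega\le s(13snN)^{-1/2}\le(13n)^{-1/2}<0.13 .
$$

The bracket on the left of (8) is at most $N$, and $(1-\gamma)N<0.71$. So (8) gives $N\le(1+\bar\delta_\alpha)s+3.94$, contradicting (A2).

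This proves the claim, and (5) forces $\lambda_{s+1}=0$. Now (1) gives $\mu/\kappa\ge N-3-s\ge1$, and (7) gives $\lambda_s\ge\sigma/2$. Thus $D=\operatorname{diag}(D_S,0)$ has range $\mathcal S$, and $g_{s+1}<1$.

For the truncated penalty of Section V, Step 1 applies unchanged at a local minimizer. Raising $\lambda_i$ for $i\le s$ raises that penalty at rate $p_i$. Lowering a positive $\lambda_j$ lowers it at rate $p_j$ or $1\ge p_j$. So (5) holds, and the range is again $\mathcal S$.

**Step 4: uniqueness and error.** Constants in this step do not depend on $\varepsilon$. Let $X_S$ be the first $s$ rows of $X$. The leading block of $R$ is

$$
R_S=(D_S+\varepsilon^2Y)^{-1},\qquad Y=\|X\|_F^2(X_SX_S^\top)^{-1}.
$$

The matrix $Y$ is independent of $\|X\|_F$, and $\mathbb E\operatorname{tr}(X_SX_S^\top)^{-1}=s/(N-s-1)$. Hence $\mathbb E\|Y\|<\infty$.

Put $T=R_SD_S=I-\varepsilon^2R_SY$. Since $R_S\preceq D_S^{-1}$,

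$$
\|T-I\|\le2\varepsilon^2\|Y\|/\sigma,\qquad \|T\|\le\sqrt{2\lambda_1/\sigma}.
$$

By (4), $D_S^2p(D_S)=\mathbb E[T^\top\Theta_ST]$, where $\Theta_S$ is the leading block of $\Theta$. Using each bound for one factor of $T$ gives $\lambda_1^2p(\lambda_1)=O(\sqrt{\lambda_1})$. The left side grows at least linearly, so $\lambda_1\le L$ for a constant $L$. In particular $\|T\|$ is bounded, and

$$
\mathcal E(D)=\mathbb E\|(T-I)^\top\theta\|^2=O(\mathbb E\|T-I\|)=O(\varepsilon^2).
$$

The matrix $E=D_S^{-1}$ lies in the compact convex set $L^{-1}I\preceq E\preceq2\sigma^{-1}I$. On this set, dominated convergence shows that $J(\operatorname{diag}(E^{-1},0))$ tends in $C^2$, as $\varepsilon\to0$, to

$$
\operatorname{tr}(\Theta_SE)+\operatorname{tr}\psi(E^{-1}).
$$

The second derivative of $e\mapsto\psi(1/e)$ equals $\lambda^2(\lambda^2p(\lambda))'>0$ at $\lambda=1/e$, so the limit is strongly convex. For small $\varepsilon$, the restricted objective is therefore strongly convex, and it has at most one critical point in this set. Hence $D$ is unique, and it determines $U$ up to rotation.

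**Step 5: nondegeneracy.** By the singular value decomposition, every $U$ near the orbit is a rotation of

$$
\begin{pmatrix}D_S^{1/2}&0\\0&B\end{pmatrix}e^{-A},\qquad\text{with Gram matrix}\quad e^A\operatorname{diag}(D_S,B^\top B)e^{-A}. \tag{9}
$$

Here $B\in\mathbb R^{(k-s)\times(n-s)}$ is small, and $A$ is small and antisymmetric with zero diagonal blocks. The triple $(D_S,A,B)$ gives coordinates transversal to the orbit.

The objective is even in $B$. Conjugation by $\operatorname{diag}(I_s,-I_{n-s})$ shows that it is even in $A$. Its Hessian at the minimizer is therefore block diagonal, and each block is positive definite:

- the $D_S$ block, by Step 4;
- the $A$ block, whose quadratic term is $\sum_{i\le s<j}A_{ij}^2\vartheta_i(q_j-q_i)$;
- the $B$ block, whose quadratic term is $(1-g_{s+1})\|B\|_F^2$ by rotation invariance within $\mathcal S^\perp$. ∎

### C. Proof of Theorem V.3

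We may assume $\Phi_{\max}>\frac{\varepsilon^2}2\min J$.

**Step 1: finitely many tasks.** Almost surely $\Sigma_1\to I$ and $\bar P_1\to I$. Consider the summands of $\hat J_1$, their first two derivatives in $D$, and the errors of the optimal heads. They are continuous in $(D,\bar P_1)$. For bounded $D$ and $\bar P_1$ near $I$, they are dominated by a constant times $(1+\|X_j\|_F^2)\|\theta_j\|^2$. Also, $\|X\|_F^2/N$ has mean $n$ and is independent of the scale-invariant matrix $R$.

The uniform law of large numbers thus gives $\hat J_1\to J$ in $C^2$ on bounded sets. The error with optimal heads likewise converges to $\mathcal E$.

The penalty confines $\{\Phi_1\le\Phi_{\max}\}$ to a bounded set of matrices $D$, uniformly for large $m$. Rotating $U$ and deleting zero rows turns any second-order point into one of width $n$. As $m\to\infty$, limits of such points are second-order points for $J$. So for large $m$ they all lie in a fixed small neighborhood (9) on which $\hat J_1$ is strongly convex.

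That neighborhood contains exactly one critical point, the global minimizer. Since $\hat J_1$ is even in $B$, this point has $B=0$ and rank $s$. Evenness also removes the cross terms with $B$. The quadratic term in $B$ is $\operatorname{tr}(B\Gamma B^\top)$ with $\Gamma\succ0$ independent of the width, so nondegeneracy holds at every width. The error is at most $2C_0\varepsilon^2$ for large $m$. Fix such a data set.

**Step 2: the flow with $c=1$.** Consider $\dot w=-\mathbf C_1(w)\nabla\Phi_1(w)$ at width $k_0$, where $\mathbf C_1$ is $\mathbf C$ with $c=1$. The function $\Phi_1$ is real analytic and coercive, and $\mathbf C_1$ is smooth and positive definite. Trajectories are therefore bounded. We use two published results.

- A bounded curve along which an analytic function $\Phi$ satisfies $\dot\Phi\le-a\|\nabla\Phi\|\|\dot w\|$ for some $a>0$, with $\dot\Phi=0$ only when $\dot w=0$, converges [22].
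- For a $C^1$ map with everywhere invertible derivative, the points whose iterates converge to a fixed point having an eigenvalue of modulus above one form a null set [23].

By the first, every trajectory converges to a critical point. If the Hessian there has a negative eigenvalue, then $-\mathbf C_1\nabla^2\Phi_1$ has a positive one, by Sylvester's law of inertia. Apply the second result to the time-one map. Almost every trajectory converges to a second-order point. If it starts in $\{\Phi_1\le\Phi_{\max}\}$, that point is a global minimizer by Step 1. Fix such a $w_0$.

**Step 3: trace normalization.** For $c$ near $1$, coercivity keeps the global minimizers of $\Phi_c$ near those of $\Phi_1$. There $\Phi_c$ is uniformly strongly convex in the coordinates $(D_S,A,B,V)$. Its minimizers therefore form one orbit, which depends continuously on $c$. The orbit has $B=0$ by evenness of $\hat J_c$, and its error is at most $3C_0\varepsilon^2$.

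Let $\tau_c$ be the value of $\tau$ on this orbit, and put $F_c=\Phi_c-\min\Phi_c$. Strong convexity gives $b,L>0$ such that, for $c$ near $1$,

$$
F_c\le L\|\nabla F_c\|^2,\qquad|\tau-\tau_c|\le L\|\nabla F_c\|\qquad\text{on }\{F_c\le b\}. \tag{10}
$$

All these quantities are invariant under rotation and padding. The constants for width $n+m$ thus serve for every width.

For large $k$, the intermediate value theorem gives $c_*\in[1,k/(k-n)]$ with $c_*=k/(k-\tau_{c_*})$. Put $F=F_{c_*}$. On $\{F\le b\}$, (10) gives

$$
|c(w)-c_*|\le\frac{kL}{(k-n)^2}\|\nabla F(w)\| .
$$

On the same set, $\nabla\operatorname{tr}\psi(\Sigma_2)$, $\mathbf C$ and $\mathbf C^{-1}$ are bounded independently of $k$. By Lemma IV.1, $\mathbb E\hat g=\mathbf C\nabla F+O(\|\nabla F\|/k)$. For large $k$ there is thus $a>0$ with

$$
\langle\nabla F,\mathbb E\hat g\rangle\ge aF\qquad\text{on }\{F\le b\}. \tag{11}
$$

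The mean flow $\dot w=-\mathbb E\hat g$ keeps padded units at zero. On the other $k_0$ units, its vector field tends to that of Step 2 as $k\to\infty$, uniformly on bounded sets. By continuous dependence over a finite time interval, the flow from $w_0$ enters $\{F<b\}$ for all $k$ beyond some $k_1$. By (11), $F\to0$ along it.

If the normalizer is replaced by $1$, take $c_*=1$. Then (11) holds at every width.

**Step 4: the stochastic iterates.** Fix $k$ and put $\nu=\sum_t\eta_t^2$. The estimator is a polynomial in $Z_1,Z_2$ with locally bounded coefficients, so all its moments are locally bounded.

Choose a time $T_0$ at which the mean flow has $F<\beta b/8$. Let $t_0$ be the first index with $\sum_{t<t_0}\eta_t\ge T_0$. Stop the iterates if they leave a compact neighborhood of the mean trajectory. The accumulated noise is then a martingale with second moment $O(\nu)$, and the accumulated discretization error is $O(\nu)$. For small $\nu$, the inequalities of Doob and Gronwall give $F(w_{t_0})\le\beta b/4$ with probability at least $1-\beta/2$.

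The Hessian of $F$ grows at most polynomially. While $F(w_t)\le b$, Taylor's formula and (11) give

$$
\mathbb E[F(w_{t+1})\mid w_t]\le(1-a\eta_t)F(w_t)+L'\eta_t^2 .
$$

So $F(w_t)+L'\sum_{u\ge t}\eta_u^2$, started at $t_0$ and stopped on leaving $\{F\le b\}$, is a nonnegative supermartingale. The probability of leaving is at most $\beta/4+L'\nu/b\le\beta/2$.

On the remaining event, $F(w_t)$ converges and $\sum_t\eta_tF(w_t)<\infty$. Hence $F(w_t)\to0$, and the iterates approach the minimizing orbit of $\Phi_{c_*}$. Both $VU$ and the spectrum of $\Sigma_2$ are constant on that orbit, where $U$ has rank $s$.

Finally, $\frac1m\sum_j\theta_j\theta_j^\top\to\Theta/n$. For large $m$, a product of rank below $s$ has error at least $\sigma^2/(2n)$. So $VU$ has rank exactly $s$ once $\varepsilon_0$ is small. Take $C_1=3C_0$. ∎

### D. Proof of Theorem VI.1

Multiplying $D,\varepsilon^2,\rho,\sigma$ by a common factor rescales $J$ and preserves the relative error. We may thus normalize $\sigma^2=\rho^\alpha$, so that small $\rho/\sigma$ means small $\rho$. Let $\Pi$ be the projection onto $\mathcal S$. Since

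$$
\rho^{-\alpha}\psi(\lambda)=\frac{(\lambda+\rho)^{1-\alpha}-\rho^{1-\alpha}}{1-\alpha},
$$

for small $\rho$ the function $\rho^{-\alpha}J$ is everywhere within $1$ of

$$
J_0(D)=\operatorname{tr}(\Pi Q(D))+\frac1{1-\alpha}\sum_l\lambda_l^{1-\alpha}.
$$

Below, $O(\cdot)$ and $o(\cdot)$ refer to $s\to\infty$ and are uniform in $n\ge N$.

**Step 1: a scalar profile.** Sort the eigenvalues of $D$ decreasingly and define $\kappa$ by (1). Put

$$
\pi_l=\frac{\lambda_l}{\lambda_l+\kappa},\qquad z(D)=\frac1s\sum_{i\le s}(1-\pi_i),\qquad\varphi(\pi)=\Big(\frac\pi{1-\pi}\Big)^{1-\alpha}.
$$

The function $z$ is continuous, $\lambda_l^{1-\alpha}=\kappa^{1-\alpha}\varphi(\pi_l)$, and

$$
\sum_{j>s}\pi_j=(\delta+z)s-\mu/\kappa+O(1). \tag{12}
$$

We have $\varphi(\pi)\ge\pi/H_\alpha$, with tangency at $\pi=\alpha$, and $\varphi$ is convex on $[\alpha/2,1)$. Hence $\varphi$ agrees with its convex envelope on $[\alpha,1)$. Define

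$$
b(z)=\varphi(1-z)+\frac{\delta+z}{H_\alpha},\qquad
f(z)=\min_{\kappa>0}\Big[\frac z\kappa+\frac{\kappa^{1-\alpha}b(z)}{1-\alpha}\Big]=\frac{2-\alpha}{1-\alpha}\big(z^{1-\alpha}b(z)\big)^{\frac1{2-\alpha}}.
$$

Here $z^{1-\alpha}b(z)=(1-z)^{1-\alpha}+z^{1-\alpha}(\delta+z)/H_\alpha$. Differentiating shows that $f'(z)<0$ exactly when

$$
\delta<H_\alpha\Big(\frac z{1-z}\Big)^\alpha-\frac{2-\alpha}{1-\alpha}\,z .
$$

Since $\delta<\underline\delta_\alpha$, there are $0<z_0<z_1<1-\alpha$ with $f(z_1)<f(z_0)$. Let $\kappa_1$ attain the minimum defining $f(z_1)$, and put $\kappa_0=0.8z_0/f(z_0)$. Take $\varepsilon$ small enough that $\mu\le\min(\kappa_0,\kappa_1)$.

**Step 2: the barrier.** The numbers $q_1,\dots,q_s$ are the smallest eigenvalues of $Q$. By Lemma V.1,

$$
\operatorname{tr}(\Pi Q)\ge\sum_{i\le s}q_i\ge\gamma sz/\kappa .
$$

Thus $z(D)\ge z_0$ and $J_0(D)\le sf(z_0)$ together imply $\kappa\ge\kappa_0$. If moreover $z(D)=z_0$, then (12) and Jensen's inequality for the convex envelope give $\sum_l\varphi(\pi_l)\ge sb(z_0)-O(1)$. Consequently

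$$
J_0(D)\ge(1-o(1))\,sf(z_0)\qquad\text{whenever }z(D)=z_0. \tag{13}
$$

**Step 3: a point behind the barrier.** Choose $\pi_*\in(0,1-z_1)$ with $\varphi(\pi_*)/\pi_*$ close to $1/H_\alpha$. One can take $\pi_*=\alpha$ if $\alpha>0$, and $\pi_*$ small if $\alpha=0$.

Let $D_1$ have eigenvalue $\kappa_1(1-z_1)/z_1$ on $\mathcal S$. Give it $\lceil(\delta+z_1)s/\pi_*\rceil$ further equal eigenvalues, chosen so that (1) holds with $\kappa=\kappa_1$, and set the rest to zero. This is possible when $n/s$ is large. The further eigenvalues have $\pi_j=\pi_*+O(1/s)$, so $z(D_1)=z_1$.

Since $\sum_l\lambda_lq_l=\mathbb E\operatorname{tr}(K^{-1}X^\top DX)\le N$, Lemma V.1 gives

$$
\sum_{i\le s}\lambda_iq_i\le N-\gamma\sum_{j>s}\pi_j\le s(1-z_1)+5 .
$$

Therefore $\operatorname{tr}(\Pi Q(D_1))\le sz_1/\kappa_1+O(1)$. By the choice of $\pi_*$ and then $s$, we can make $J_0(D_1)/s$ exceed $f(z_1)$ by as little as we like. Together with (13), this gives

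$$
J(D_1)<\inf_{z(D)=z_0}J(D),\qquad J_0(D_1)+2\le sf(z_0).
$$

**Step 4: conclusion.** By coercivity, $J$ has a minimizer $D$ on the closed set $\{z\ge z_0\}$. It has $z(D)>z_0$, so it is a local minimizer. Step 2 gives $\kappa\ge\kappa_0$, and (12) gives $\sum_{j>s}\pi_j\ge1$ for large $s$. Hence $\lambda:=\lambda_{s+1}\ge\kappa_0/n$, and $D$ has rank above $s$.

Relation (4) and Step 1 of Appendix B do not use (A2) or (A3). They provide a unit eigenvector $\xi\perp\mathcal S$ of $D$ with eigenvalue $\lambda$ and $\xi^\top G\xi=p(\lambda)$. Therefore

$$
n\,\mathcal E(D)\ge n\,\mathbb E(\xi^\top DR\theta)^2=\lambda^2p(\lambda)=\frac{\rho^\alpha\lambda^2}{(\lambda+\rho)^\alpha}.
$$

Since $n\,\mathbb E\|\theta\|^2=s\rho^\alpha$ and $\rho\le1$, the error bound holds with $e_0=s^{-1}(\kappa_0/n)^2(1+\kappa_0/n)^{-\alpha}$.

For $\alpha=0$, $J$ is convex, so its minimizers form a connected set. That set contains $D$ and avoids $\{z=z_0\}$. It therefore lies in $\{z>z_0\}$, and the same bounds apply to every minimizer. ∎
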